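# Random Thinning Makes Reverse Greedy a Constant-Factor Algorithm for the Metric *k*-median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reverse greedy algorithm for metric *k*-median repeatedly deletes the center that is cheapest to lose. Its approximation ratio is unbounded. Wang and Zhang proposed starting it from a uniform sample, which amounts to first deleting points blindly in random order. We ask what happens if a random deletion is refused whenever it costs more than a threshold. For $n$ unweighted points, each a possible center, we prove that one such pass is a 3-approximation in expectation for facility location with uniform opening costs. Following the pass by reverse greedy, and taking the best of $O(\log n)$ thresholds, gives expected ratio at most 14 for *k*-median, with no extra centers and no balance assumption. On balanced instances a small sample suffices, up to a small failure probability. The expected ratio is also constant for every fixed power $z\ge1$ of the distance, including *k*-means.

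**Keywords:** *k*-median, reverse greedy, random order, facility location, approximation ratio.

## 1. INTRODUCTION

An instance of the metric *k*-median problem is an $n$-point metric space $(P,d)$ and a positive integer $k<n$. The task is to choose $R\subseteq P$ with $|R|\le k$ minimizing $\mathrm{cost}(R)=\sum_{x\in P}d(x,R)$. We write $OPT$ for the minimum.

Constant ratios have been obtained by LP rounding [1], the primal-dual method [2], local search [3] and a forward greedy method [4]. The ratio $2+\varepsilon$ was reached in [5], and a recent preprint announces $1+2/e+\varepsilon$ [6].

Methods that only delete centers are among the oldest heuristics [7], but their guarantees are much weaker. *Reverse greedy* starts with all points open and deletes the center whose removal costs least until $k$ remain. Fiat asked whether its ratio is constant. Chrobak, Kenyon and Young [8] proved an upper bound of $O(\log n)$ and, already for $k=1$, a lower bound of $\Omega(\log n/\log\log n)$. Later applications lose only a constant factor by pruning an already small set and stopping early, at $2k$ centers [9] or $(1+\varepsilon)k$ centers [10].

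Wang and Zhang [11] considered *α-balanced* instances, in which every cluster of some optimal solution has at least $\alpha n/k$ points. They run reverse greedy from a uniform sample of size $m=\Theta((k/\alpha)\log 2k)$, in time $O(nm^2)$, and state a ratio logarithmic in $m/k$. The step bounds in their proof actually add up to a harmonic sum of order $\log(m-k)$. Neither bound is constant.

Drawing a sample is itself a deletion process: points are discarded in random order whatever the damage, which is why balance is needed. In this paper we let the random deletions continue to the end, but refuse each one that would raise the cost by more than a threshold $\lambda$. We call this *thinning*, and prove the following.

- Thinning alone is an expected 3-approximation for minimizing $\mathrm{cost}(R)+\lambda|R|$. The same rule applied in greedy order has unbounded ratio.
- Thinning followed by reverse greedy, with the best of $O(\log n)$ thresholds, returns at most $k$ centers of expected cost at most $14\,OPT$.
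- On α-balanced instances one may start from $m=\lceil (k/\alpha)\ln(k/\eta)\rceil$ sample points. The time is $O(nm\log m)$, and the expected ratio is at most $14/(1-\eta)$ conditional on an event of probability at least $1-\eta$.
- The same algorithm has constant expected ratio for each fixed power $z\geq 1$ of the distance.

The constant 14 does not compete with [3, 5, 6]. The point is that deletions alone, each decided by the cost of removing a single center, reach a constant ratio within the budget $k$. We know of no earlier guarantee of this kind.

Section 2 analyzes thinning, Section 3 gives the *k*-median algorithm, and Section 4 treats other powers.

## 2. A 3-APPROXIMATION ALGORITHM FOR FACILITY LOCATION

For $f\in T\subseteq P$, let $\Delta(f,T)=\mathrm{cost}(T\setminus\{f\})-\mathrm{cost}(T)$, where $\mathrm{cost}(\emptyset)=\infty$. Let $x_1,\dots,x_n$ be a uniformly random ordering of $P$, and let $S_t=\{x_1,\dots,x_t\}$. Thinning with sample size $m$ and threshold $\lambda>0$ is the following procedure.

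1) Set $R_n=P$.

2) For $t=n,\dots,1$: if $t>m$ or $\Delta(x_t,R_t)\le\lambda$, set $R_{t-1}=R_t\setminus\{x_t\}$. Otherwise *keep* $x_t$ and set $R_{t-1}=R_t$.

3) Return $R=R_0$.

The steps with $t>m$ only produce the sample $R_m=S_m$, so they need not be executed. For every $t$ we have $S_t\subseteq R_t$ and $R_t\setminus S_t\subseteq R$. Put

$$\delta_t(x)=d(x,R_t\setminus\{x_t\})-d(x,R_t).$$

Fix an optimal solution $O=\{o_1,\dots,o_k\}$ with clusters $P_1,\dots,P_k$, in which each point is assigned to a nearest center. Write $n_i=|P_i|$, $c(x)=d(x,O)$ and $OPT_i=\sum_{x\in P_i}c(x)$. This section does not use the optimality of $O$, so its lemmas hold for any nonempty $O$, with $k=|O|$ and $\mathrm{cost}(O)$ in place of $OPT$.

Let $\tau_i$ be the smallest index with $x_{\tau_i}\in P_i$, and let $y_i=x_{\tau_i}$. The point $y_i$ is uniform in $P_i$ and independent of $\tau_i$. Put $A_i=\sum_{x\in P_i}d(x,y_i)$. As in [11, Theorem 2], the triangle inequality gives

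$$E[A_i]=\frac1{n_i}\sum_{x,y\in P_i}d(x,y)\le 2\,OPT_i. \tag{1}$$

Let $H$ be the event that $S_m$ meets every $P_i$. It is certain when $m=n$.

We call $\tau_1,\dots,\tau_k$ the *leading* steps. Any other step $t$, with $x_t\in P_j$, is *long* if $d(x_t,y_j)>2\lambda t/n$ and *short* otherwise. Let $L$ be the number of long steps. For $x\in P_i$ define

$$Z(x)=\sum_{t<\tau_i,\ t\text{ short}}\delta_t(x),\qquad Z_i=\sum_{x\in P_i}Z(x).$$

Splitting the analysis at an early point of each cluster, and paying $\lambda$ with probability proportional to a distance, are ideas from random-order online facility location [12, 13]. The new difficulty is $Z_i$. Once every point of $P_i$ has been processed, many cheap deletions could still push its nearest center far away.

***Lemma 1:*** Let $0\le a\le b\le n$ and $g\in R_a\setminus\{x_{a+1},\dots,x_b\}$. Then for every $x\in P$,

$$\sum_{a<t\le b}\delta_t(x)\le d(x,g)-d(x,R_b).$$

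***Proof:*** The right side is nonnegative, so assume some term is positive, and let $t$ be the smallest index of such a term. We have $\delta_u(x)>0$ exactly when $x_u$ is the unique nearest point of $R_u$ to $x$. If such an $x_u$ is kept, it stays nearest, and all terms of smaller index vanish. Hence $\delta_u(x)=d(x,R_{u-1})-d(x,R_u)$ for $t<u\le b$. The sum telescopes to $d(x,R_t\setminus\{x_t\})-d(x,R_b)$, and $g\in R_t\setminus\{x_t\}$. ∎

***Lemma 2:*** On the event $H$,

$$\mathrm{cost}(R)+\lambda|R|\le\lambda k+\lambda L+\sum_iA_i+\sum_iZ_i.$$

***Proof:*** Charge a deleting step its increase in cost, and charge a keeping step $\lambda$. The charges add up to the left side. Step $t$ is charged at most $\sum_x\delta_t(x)$, and at most $\lambda$ if $t\le m$.

On $H$ all leading steps have $t\le m$. So the leading steps and the long steps with $t\le m$ are charged at most $\lambda(k+L)$ in total.

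For the remaining steps, fix $x\in P_i$. Those with $t<\tau_i$ are short, and their terms $\delta_t(x)$ add up to $Z(x)$. Those with $t>\tau_i$ contribute at most $d(x,y_i)$, by Lemma 1 with $a=\tau_i$, $b=n$ and $g=y_i$. Summing over $x$ proves the lemma. ∎

***Lemma 3:*** $\lambda E[L]\le OPT$, and $E[Z_i\mid y_i]\le2\lambda$ for every $i$.

***Proof:*** Fix distinct $f,y\in P_j$. By symmetry,

$$\Pr[x_t=f,\ y_j=y]=\frac{\Pr[S_{t-1}\cap P_j\ne\emptyset\mid x_t=f]}{n(n_j-1)}.$$

This is nondecreasing in $t$, and its sum over $t=1,\dots,n$ is $1/n_j$. Its sum over $t\le u$ is therefore at most $u/(nn_j)$ for every $u\ge0$. When $y_j=y$, the step of $f$ is long only if $t<n\,d(f,y)/(2\lambda)$. Thus

$$E[L]\le\sum_j\sum_{f,y\in P_j}\frac{d(f,y)}{2\lambda n_j}=\frac1{2\lambda}\sum_jE[A_j]\le\frac{OPT}{\lambda}.$$

Next fix $x\in P_i$, and order $P$ by distance from $x$, breaking ties in a fixed way. Let $I_t$ indicate that $x_t$ is the smallest element of $S_t$ in this order.

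Suppose step $t$ is short, $x_t\in P_j$ and $\delta_t(x)>0$. Then $I_t=1$, because $S_t\subseteq R_t$. Also $y_j\in R_t\setminus\{x_t\}$, so $\delta_t(x)\le d(x_t,y_j)\le2\lambda t/n$. It follows that

$$Z(x)\le\sum_{t<\tau_i}I_t\cdot\frac{2\lambda t}{n}.$$

Given $\tau_i$, $y_i$ and the set $S_{\tau_i-1}$, the order of that set is uniform. By the classical theorem on records [14], the $I_t$ with $t<\tau_i$ are then independent with means $1/t$. Hence $E[Z_i\mid\tau_i,y_i]\le2\lambda n_i(\tau_i-1)/n$. Finally,

$$E[\tau_i-1\mid y_i]=\frac{n-n_i}{n_i+1}\le\frac n{n_i}. \qquad ∎$$

***Theorem 4:*** Let $m=n$ and $\lambda>0$. For every nonempty $O\subseteq P$,

$$E[\mathrm{cost}(R)+\lambda|R|]\le3\,(\mathrm{cost}(O)+\lambda|O|).$$

***Proof:*** By (1) and Lemmas 2 and 3, the left side is at most $\lambda|O|+\mathrm{cost}(O)+2\,\mathrm{cost}(O)+2\lambda|O|$. ∎

The random order is essential. Take the lower-bound instance of [8] for $k=1$, and let $\lambda=3\,OPT$. Every greedy deletion costs at most $2\,OPT$ by Lemma 5 below, so in greedy order nothing is refused until one center remains. That center costs $\Omega(\log n/\log\log n)\,OPT$, while the facility location optimum is at most $4\,OPT$.

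## 3. IMPROVED REVERSE GREEDY ALGORITHM

Let $RG(T)$ be the result of running reverse greedy from $T$ until at most $k$ centers remain, with ties broken by any fixed rule. In particular, $RG(T)=T$ if $|T|\le k$. The algorithm has one parameter, the sample size $m$.

1) Draw $x_1,\dots,x_m$ uniformly without replacement. Compute $RG(S_m)$ and its cost $G$.

2) For each $\lambda\in[G/(4800m),\,G/12]$ that is an integer power of two, thin $S_m$ with threshold $\lambda$ and apply $RG$ to the result.

3) Return the cheapest of the solutions found in steps 1 and 2.

We first bound the running time. Sorting the sample by distance from each point of $P$ takes $O(nm\log m)$ time. During one run, each point keeps pointers to its two nearest surviving centers. These pointers only advance, so they take $O(nm)$ time in total. From them all deletion costs are computed in $O(n)$ time per step, and a run has at most $2m$ steps. There are $O(\log m)$ runs, so the total time is $O(nm\log m)$.

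For the approximation ratio, write $\Delta(T)=\min_{f\in T}\Delta(f,T)$ and define

$$\mu=\max_{T\subseteq P,\ |T|>k}\Delta(T)>0.$$

No step of $RG$ costs more than $\mu$, whatever the starting set. We will show that a small constant fraction of $\mu$ is a good threshold. Few optimal clusters then lose all their points during thinning, and the greedy stage adds little cost.

For nonempty $T$, let $\phi(i)$ be a point of $T$ nearest to $o_i$. Call $f\in T$ *free* if it is not of the form $\phi(i)$. Assign every point of $P$ to a nearest point of $T$, and let $N(f)$ be the set assigned to $f$. Put $w(f)=\sum_{x\in N(f)}c(x)$, so that $\sum_fw(f)=OPT$. For all $x$ and $j$,

$$d(x,\phi(j))\le d(x,o_j)+d(o_j,T)\le d(x,T)+2d(x,o_j). \tag{2}$$

***Lemma 5*** ([8])***:*** If $f$ is free, then $\Delta(f,T)\le2w(f)$. If $|T|=k+s$ with $s\ge1$, then $\Delta(T)\le2\,OPT/s$. In particular, $\mu\le2\,OPT$.

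***Proof:*** Reassign each $x\in N(f)\cap P_j$ to $\phi(j)$ and use (2). For the second claim, average over the free points, of which there are at least $s$. ∎

Let $s_i=\min_{j\ne i}d(o_i,o_j)$, with $s_1=\infty$ if $k=1$. The next lemma says that a large $\mu$ forces most optimal clusters to be well separated. Its counting of free centers follows the analysis of local search in [3, 15].

***Lemma 6:*** There are numbers $\ell_i\ge0$ with $\sum_i\ell_i\le4\,OPT$ such that $\mu\le\ell_i+2n_is_i$ for all $i$.

***Proof:*** The case $k=1$ is trivial. Otherwise let $T$ attain $\mu$. Call $i$ *solitary* if $\phi(i)\ne\phi(j)$ for all $j\ne i$.

For solitary $i$, choose $j\neq i$ with $d(o_i,o_j)=s_i$ and delete $\phi(i)$. Send the points of $N(\phi(i))\cap P_h$ to $\phi(h)$ if $h\ne i$, and to $\phi(j)$ if $h=i$. By (2),

$$\mu\le\Delta(\phi(i),T)\le2w(\phi(i))+2n_is_i.$$

Set $\ell_i=2w(\phi(i))$.

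For the other indices, say $q$ in number, set $\ell_i=\mu$. They have at most $q/2$ distinct images under $\phi$, so at least $q/2$ points of $T$ are free. Lemma 5 gives $q\mu\le4\sum_{f\text{ free}}w(f)$. Adding the two groups gives $\sum_i\ell_i\le4\sum_fw(f)=4\,OPT$. ∎

Call the index $i$ *fragile* if

$$n_is_i\le2(A_i+OPT_i+\lambda),$$

and let $F$ be the set of fragile indices. For fixed $\lambda$, whether $i\in F$ depends on the random order only through $y_i$.

***Lemma 7:*** On the event $H$, every $i\notin F$ satisfies $R\cap P_i\ne\emptyset$ and $Z_i\le2\,OPT_i$.

***Proof:*** Let $Q=R_{\tau_i-1}$. We have $y_i\in R_{\tau_i}$, and step $\tau_i\le m$ raises the cost by at most $\lambda$. Therefore $\sum_{x\in P_i}d(x,Q)\le A_i+\lambda$. Let $g$ be a point of $Q$ nearest to $o_i$. Then

$$n_i\,d(o_i,g)\le\sum_{x\in P_i}\bigl(c(x)+d(x,Q)\bigr)\le OPT_i+A_i+\lambda<\frac{n_is_i}2.$$

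So $g$ is strictly closer to $o_i$ than to any other optimal center, and $g\in P_i$. Since $S_{\tau_i-1}$ misses $P_i$, we get $g\in Q\setminus S_{\tau_i-1}\subseteq R$.

Lemma 1 with $a=0$ and $b=\tau_i-1$, followed by (2), gives $Z(x)\le d(x,g)-d(x,Q)\le2c(x)$ for every $x\in P_i$. ∎

***Lemma 8:*** If $0<\lambda\le\mu$, then every nonempty $T\subseteq P$ satisfies

$$\mathrm{cost}(RG(T))\le\mathrm{cost}(T)+\lambda(|T|-k)^++2\,OPT\ln(\mu/\lambda).$$

***Proof:*** By Lemma 5, the deletion from a set of size $k+s$ costs at most $\lambda+h(s)$, where $h(s)=(\min\{\mu,2\,OPT/s\}-\lambda)^+$. Since $h$ is nonincreasing,

$$\sum_{s\ge1}h(s)\le\int_0^\infty h(s)\,ds=\int_\lambda^\mu\frac{2\,OPT}v\,dv=2\,OPT\ln(\mu/\lambda). \qquad ∎$$

***Theorem 9:*** For every instance and every $1\le m\le n$, the algorithm returns at most $k$ centers, and their cost $ALG$ satisfies

$$E[ALG\cdot\mathbf 1_H]\le14\,OPT.$$

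In particular, for $m=n$ the expected approximation ratio is at most 14.

***Proof:*** Let $\lambda$ be the power of two for which $M=\mu/\lambda$ lies in $[24,48)$. It depends only on the instance. Let $R$ be the result of thinning with this threshold, and let $R'=RG(R)$. We first bound the cost of $R'$ and then compare it with $ALG$.

By Lemma 6, every fragile $i$ satisfies $\mu-4\lambda\le\ell_i+4A_i+4\,OPT_i$. Summing and using (1), we obtain

$$\lambda E|F|\le\frac{16\,OPT}{M-4}. \tag{3}$$

On $H$, Lemma 7 gives $|R|\ge k-|F|$, so $(|R|-k)^+\le|R|-k+|F|$. Lemmas 8, 2 and 7 now show that on $H$,

$$\mathrm{cost}(R')\le\lambda L+\sum_iA_i+2\,OPT+\sum_{i\in F}Z_i+\lambda|F|+2\,OPT\ln M.$$

The right side is nonnegative everywhere, so its unconditional expectation bounds $E[\mathrm{cost}(R')\mathbf 1_H]$. Fragility of $i$ is determined by $y_i$, so Lemma 3 gives $E[\sum_{i\in F}Z_i]\le2\lambda E|F|$. Together with $\lambda E[L]\le OPT$, (1) and (3), this yields

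$$E[\mathrm{cost}(R')\mathbf 1_H]\le\Bigl(5+\frac{48}{M-4}+2\ln M\Bigr)OPT\le13.84\,OPT. \tag{4}$$

For the last inequality, the factor first decreases and then increases on $[24,48]$, and its endpoint values are below 13.76 and 13.84.

By Lemma 5, $\lambda\le\mu/24\le OPT/12\le G/12$. If $\mu\ge G/(100m)$, then also $\lambda>G/(4800m)$. In that case step 2 tries $\lambda$, and $ALG\le\mathrm{cost}(R')$. Otherwise

$$G\le\mathrm{cost}(S_m)+m\mu\le\mathrm{cost}(R')+G/100,$$

because $R'\subseteq S_m$. In both cases $ALG\le\frac{100}{99}\mathrm{cost}(R')$, and (4) completes the proof. ∎

***Corollary 10:*** Let the instance be α-balanced, let $0<\eta<1$, and take $m=\min\{n,\lceil(k/\alpha)\ln(k/\eta)\rceil\}$. Define $H$ from the balanced optimal solution. Then $\Pr[H]\ge1-\eta$ and $E[ALG\mid H]\le14\,OPT/(1-\eta)$.

***Proof:*** If $m<n$, the sample misses some cluster with probability at most $k(1-\alpha/k)^m\le\eta$. Now apply Theorem 9. ∎

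With $\eta=1/30$, Markov's inequality gives $ALG\le15\,OPT$ with probability at least $1/30$. The best of $O(\log n)$ independent executions therefore has ratio at most 15 with probability at least $1-1/n$. The sample has the same order of size as in [11], and the ratio no longer depends on $k$ or $\alpha$.

## 4. EXTENSION TO *k*-MEANS AND OTHER POWERS

Fix $z\ge1$ and let $\mathrm{cost}(R)=\sum_xd(x,R)^z$, with centers still chosen from $P$. The case $z=2$ is the discrete *k*-means problem. The algorithm of Section 3 is unchanged except that it uses this cost.

***Theorem 11:*** There is a constant $C_z$, depending only on $z$, such that $E[ALG\cdot\mathbf 1_H]\le C_z\,OPT$ for every instance and every $1\le m\le n$.

***Proof:*** Scale so that $OPT=1$. The letter $C$ denotes constants depending only on $z$. Use $z$-th powers of distances in the definitions of $\delta_t$, $A_i$ and $OPT_i$, and call a nonleading step long if $d(x_t,y_j)^z>2\lambda t/n$. We keep $c(x)=d(x,O)$.

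Lemmas 1 and 2, and the bound $2\lambda E[L]\le\sum_jE[A_j]$, did not use the triangle inequality and remain valid. Also $E[A_i]\le2^zOPT_i$. We will use the elementary inequality

$$(a+b)^z-a^z\le\tfrac12a^z+Cb^z\qquad(a,b\ge0). \tag{5}$$

*The greedy stage.* Redefine

$$\mu=\max_{|T|>k}\frac{\Delta(T)}{\mathrm{cost}(T)+1}.$$

If $|T|=k+s$, the reassignment in Lemma 5 and Minkowski's inequality give, as in [10],

$$s\,\Delta(T)\le(\mathrm{cost}(T)^{1/z}+2)^z-\mathrm{cost}(T)\le C(\mathrm{cost}(T)+1)^{1-1/z}.$$

Hence $\mu\le C$. By concavity, a greedy step raises $(\mathrm{cost}+1)^{1/z}$ by at most $C/s$. It also multiplies $\mathrm{cost}+1$ by at most $1+\mu$. Use the first bound for $s>1/\mu$ and the second for $s\le1/\mu$, where the total factor is at most $e$. This gives

$$\mathrm{cost}(RG(T))\le C\Bigl(\mathrm{cost}(T)+\ln^z\bigl(2+\mu(|T|-k)^+\bigr)\Bigr). \tag{6}$$

*The threshold.* Let $T$ attain $\mu$, and redefine $w(f)=\sum_{x\in N(f)}(d(x,T)+2c(x))^z$. Then $\sum_fw(f)\le C(\mathrm{cost}(T)+1)$. The reassignments in Lemma 6 give $\Delta(T)\le C(w(\phi(i))+n_is_i^z)$ for solitary $i$. For the $q$ other indices they give $q\Delta(T)\le2\sum_{f\text{ free}}w(f)$. Dividing by $\mathrm{cost}(T)+1\ge1$, we obtain numbers $\ell_i\geq 0$ with

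$$\mu\le\ell_i+Cn_is_i^z,\qquad\sum_i\ell_i\le C.$$

Now call $i$ fragile if $n_i(s_i/2)^z\le2^{z-1}(A_i+OPT_i+\lambda)$. Every fragile $i$ then satisfies $\mu\le\ell_i+C_0(A_i+OPT_i+\lambda)$, where $C_0$ depends only on $z$.

Choose $K\ge2C_0$, depending only on $z$, so large that $\mu/K\le1/12$. Let $\lambda$ be the power of two in $(\mu/(2K),\mu/K]$. Since $C_0\lambda\le\mu/2$, summing over $F$ gives $\lambda E|F|\le C$.

*Thinning.* On $H$, if $i\notin F$, the point $g$ in the proof of Lemma 7 satisfies

$$n_i\,d(o_i,g)^z\le2^{z-1}(OPT_i+A_i+\lambda)<n_i(s_i/2)^z.$$

So again $g\in R\cap P_i$. For $x\in P_i$, Lemma 1, (2), (5) and $d(x,Q)\le d(x,R)$ give

$$Z(x)\le(d(x,Q)+2c(x))^z-d(x,Q)^z\le\tfrac12d(x,R)^z+Cc(x)^z.$$

For $i\in F$ and $x\in P_i$, put $b_t=I_t(2\lambda t/n)^{1/z}$ and $B_x=\sum_{t<\tau_i}b_t$, with $I_t$ as in Lemma 3. Let $\psi(b)=(d(x,R)+b)^z-d(x,R)^z$. Since $d(x,R_t)\le d(x,R)$, a short step has $\delta_t(x)\le\psi(b_t)$. The function $\psi$ is convex with $\psi(0)=0$, hence superadditive. Therefore

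$$Z(x)\le\psi(B_x)\le\tfrac12d(x,R)^z+CB_x^z.$$

Condition on $y_i$ and $u=\tau_i-1$. If $u=0$, then $B_x=0$. Otherwise $B_x^z=(2\lambda u/n)V^z$, where $V=\sum_{t\le u}I_t(t/u)^{1/z}$. By independence of the $I_t$, and since $e^v-1\le2v$ on $[0,1]$,

$$E[e^V]\le\exp\Bigl(2\sum_{t\le u}\frac{(t/u)^{1/z}}t\Bigr)\le e^{2z}.$$

Thus $E[V^z]\le C$. Averaging over $\tau_i$ gives $E[\sum_{x\in P_i}B_x^z\mid y_i]\le C\lambda$.

Insert the two bounds on $Z(x)$ into Lemma 2 and use $|R|\ge k-|F|$. On $H$ we obtain

$$\tfrac12\mathrm{cost}(R)+\lambda(|R|-k)^+\le\lambda L+\sum_iA_i+C+C\sum_{i\in F}\sum_{x\in P_i}B_x^z+\lambda|F|.$$

The right side is nonnegative and has expectation at most $C$. Let $R'=RG(R)$. Since $\mu<2K\lambda$ and $\ln^z(2+v)\le C(1+v)$, inequality (6) gives $E[\mathrm{cost}(R')\mathbf 1_H]\le C$.

*The output.* We have $\lambda\le1/12\le G/12$. If $\lambda\ge G/(4800m)$, then $ALG\le\mathrm{cost}(R')$. Otherwise $\mu m\le CG$, and (6) applied to $S_m$ gives

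$$G\le C\,\mathrm{cost}(S_m)+C\ln^z(2+CG)\le C\,\mathrm{cost}(R')+G/2+C.$$

In both cases $ALG\le C(\mathrm{cost}(R')+1)$, which proves the theorem. ∎

## CONCLUSION

Refusing expensive deletions turns uniform sampling into an expected 3-approximation for uniform facility location. Followed by reverse greedy, with the best of logarithmically many thresholds, it gives a constant expected ratio for *k*-median and *k*-means without extra centers. Balance is needed only to reduce the running time.

The results have limits. They concern unweighted instances in which every point may be a center, and we do not claim that the constants 3 and 14 are tight. The good threshold depends on $k$, so the solutions for different values of $k$ need not be nested, unlike those of plain reverse greedy. We leave open whether an equally simple rule gives one deletion order that is good for every $k$.
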